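\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\nexp}{\mathsf{NEXP}}
\newcommand{\ntime}{\mathsf{NTIME}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Reducing NEXP to DQBF with a prescribed quantifier prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Huang, Lu and Tan derive the NEXP-hardness of dependency quantified boolean formulas (DQBF) by encoding $T$ steps of a Turing machine under one particular prefix, which has $4\log T$ universal variables. We determine, up to lower-order terms, which prefixes admit such encodings. To every prefix we attach a polynomial-time computable number, its {\em width}. Every prefix of width at least $\log T+\log\log T+O(1)$ can be completed in polynomial time, by a matrix in circuit form, to an encoding of $T$ steps of a given non-deterministic multitape machine. Conversely, for one fixed quasi-linear time machine, an encoding with $k$ existential variables that stores the input in its Skolem functions needs width $\log T-2\log\log T-\log k-O(1)$.

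For fixed $k\ge3$ it follows that $\frac{k}{k-1}\log T\pm O(\log\log T)$ universal variables are sufficient and, for such encodings, necessary. An arbitrary polynomial-time reduction with a smaller leading coefficient would decide the language in deterministic space $T^{1-\Omega(1)}$ plus a polynomial.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The progress of SAT solving has drawn attention to more succinct logics, among them {\em dependency quantified boolean formulas} (DQBF), where each existential variable comes with the set of universal variables that it may see. Their satisfiability problem is $\nexp$-complete~\cite{PR}. Chen, Huang, Lu and Tan~\cite{CHLT} turned this fact into a method. They showed that $\nexp$ consists of the languages with a {\em succinct projection}, which amounts to a reduction to DQBF with two disjoint dependency sets. For a one-tape machine with run time $T$, their formula has $4\log T$ universal variables and a machine-dependent number of existential ones. Fung and Tan~\cite{FT} then showed that three existential and $O(\log T)$ universal variables suffice, and that with two existential variables the problem is $\pspace$-complete.

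Each of these reductions chooses a prefix that suits it. Here we suppose that the prefix is handed to us, and ask how long a computation it can express. The answer is governed by one number, the {\em width} $\omega$ of the prefix (Definition~\ref{def:width}). As in~\cite{CHLT}, matrices are circuits. We write $k$ for the number of existential variables.

\begin{itemize}
\item {\em Every} prefix with $\omega\ge\log T+\log\log T+O(1)$ can encode $T$ steps of a non-deterministic multitape machine, and the matrix can be built in polynomial time (Theorem~\ref{thm:main}). Nothing else is assumed about $k$ or about how the dependency sets overlap.
\item For a certain quasi-linear time machine, {\em no} prefix with $\omega<\log T-2\log\log T-\log k-O(1)$ can do so, however large the matrix is (Theorem~\ref{thm:lower}).
\item Satisfiability can be decided in space $O(k2^\omega)$ plus a polynomial (Proposition~\ref{prop:space}).
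\end{itemize}

The hardness theorems of~\cite{CHLT,FT} are special cases of the first item. Choosing the best prefix gives $\frac32\log T+O(\log\log T)$ universal variables for $k=3$, and leading coefficient $\frac{k}{k-1}$ for every fixed $k\ge3$. By the second item these coefficients are optimal for encodings.

The second item needs no complexity assumption, but it concerns only {\em encodings}: formulas that hold the input word in their Skolem functions, as the tableau of~\cite{CHLT} does. For arbitrary reductions we obtain only conditional optimality, from the third item. This is to be expected, since width $0$ would suffice if $\nexp=\pspace$.

The closest earlier classification is that of Blass and Gurevich~\cite{BG}. They showed that a non-linear Henkin quantifier either expresses an $\mathsf{NP}$-complete predicate or expresses exactly the co-$\mathsf{NL}$ predicates. Our width can be seen as a quantitative form of this distinction, in the spirit of Marx's theorem on treewidth~\cite{Marx}. Restrictions of DQBF that also involve the form of the matrix are studied in~\cite{SJWG,GPSS,CFJST}.

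Several ingredients are borrowed. Formulas of size $O(T\log T)$ for Turing machines go back to~\cite{PF,Cook}, and locally computable simulations of quasi-linear size appear in~\cite{JMV,BM}. Our Lemma~\ref{lem:cube} is a version of the recursion of~\cite{PF}, laid out on a hypercube. Such simulations alone bring the prefix of~\cite{CHLT} down to about $2\log T$ universal variables, which by Theorem~\ref{thm:lower} is its limit for encodings. Lemma~\ref{lem:relay} uses the exclusive-or idea of network coding~\cite{ACLY}. Error-correcting codes are known to be hard for tree-like representations~\cite{Kashyap} and for disjunctions of 2-CNFs~\cite{PSZ}. Our lower bound has to deal with both structures nested in one another.

Sect.~\ref{sec:prelim} defines encodings and width. Sect.~\ref{sec:upper} contains the reduction and Sect.~\ref{sec:lower} the lower bound. Sect.~\ref{sec:concrete} applies them to particular prefixes.

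\section{Preliminaries}
\label{sec:prelim}

We write $\Sigma$ for $\{0,1\}$ and $\log$ for the binary logarithm. For a bit string $\alpha$, let $\num(\alpha)$ be the number it represents and $\alpha^j$ the result of flipping its bit in position $j$. The pair $\{\alpha,\alpha^j\}$ is an {\em edge in direction $j$}. For a set $z$ of variables, $\Sigma^z$ is the set of assignments to $z$. Assignments are {\em consistent} if they agree on the variables they share.

A DQBF is a formula $\Psi=Q\,\psi$ with a {\em prefix}
\[
Q\ =\ \forall x_1\cdots\forall x_n\ \exists y_1(z_1)\cdots\exists y_k(z_k),
\]
where $k\ge1$ and $z_i\subseteq V:=\{x_1,\ldots,x_n\}$. The {\em matrix} $\psi$ is a boolean circuit over all these variables. A {\em solution} is a tuple $f$ of Skolem functions $f_i:\Sigma^{z_i}\to\Sigma$ such that
\[
\psi\big(\xi,f_1(\xi|_{z_1}),\ldots,f_k(\xi|_{z_k})\big)=1
\quad\text{for all }\xi\in\Sigma^V .
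\]
The formula is satisfiable if it has a solution.

An {\em entry} is a pair $e=(i,\beta)$ with $\beta\in\Sigma^{z_i}$, and we write $f(e)$ for $f_i(\beta)$. The assignment $\xi$ {\em reads} the $k$ entries $(i,\xi|_{z_i})$. An entry can be {\em fixed} to a value $b$, without changing the prefix, by conjoining $(z_i=\beta\to y_i=b)$ to the matrix.

\begin{definition}
\label{def:enc}
A DQBF with distinct {\em designated} entries $e_0,\ldots,e_{N-1}$ {\em encodes} the set of all words $f(e_0)\cdots f(e_{N-1})$, where $f$ ranges over its solutions.
\end{definition}

Our Turing machines are non-deterministic and have finitely many one-way infinite tapes, with the input at the start of the first. Let $L(M,N,s)$ be the set of words of length $N$ that $M$ accepts within $2^s$ steps. Given an encoding of this set and $w\in\Sigma^N$, fixing the designated entries to $w$ yields a DQBF that is satisfiable iff $w\in L(M,N,s)$.

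\paragraph*{The width of a prefix}
For $S\subseteq\{1,\ldots,k\}$ let $\core(S)=\bigcap_{i\in S}z_i$, with $\core(\emptyset)=V$. For $S\ne\emptyset$ let
\[
\val(S)\ =\ \min_{i\in S}\,|z_i\setminus\core(S)| .
\]
A {\em bottom pair} of $S$ consists of distinct $i,j\in S$ such that $z_i\cup z_j\subseteq z_l$ for all $l\in S\setminus\{i,j\}$. We call $S$ {\em tangled} if $|S|\ge3$ and $S$ has no bottom pair.

\begin{definition}
\label{def:width}
The {\em width} of $Q$ is the maximum of $\val(S)$ over all tangled sets $S$, or $0$ if there are none.
\end{definition}

For example, QBF prefixes and prefixes with $k\le2$ have width $0$.

We fix an {\em elimination sequence} $S_0\supset\cdots\supset S_h$, with $S_0=\{1,\ldots,k\}$ and $S_h=\emptyset$, as follows. If $S_t$ is tangled or a singleton, remove an index whose dependency set has the least size. This is a {\em single step}. Otherwise $S_t$ has a bottom pair, and we remove both of its indices. This is a {\em pair step}.

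\begin{proposition}
\label{prop:width}
If the width is positive, then it is attained by a tangled set $S_t$ of the elimination sequence. Hence the width, and such a set, can be computed in polynomial time.
\end{proposition}
\begin{proof}
Let $S$ be tangled with $\val(S)>0$. Let $t$ be the first step that removes some $i\in S$, so that $S\subseteq S_t$. Suppose it is a pair step, removing $i$ and $j$. If $j\in S$, then $S$ has a bottom pair. If $j\notin S$, then $z_i=\core(S)$ and $\val(S)=0$. Both are impossible. So it is a single step, $S_t$ is tangled, and
\[
\val(S_t)=|z_i\setminus\core(S_t)|\ge|z_i\setminus\core(S)|\ge\val(S).\qedhere
\]
\end{proof}

\section{The hardness of DQBF with a given prefix}
\label{sec:upper}

\begin{theorem}
\label{thm:main}
For every machine $M$ there are a constant $c_M$ and a polynomial-time algorithm with the following property. Given $s\ge2$, a number $N\le2^s$ in binary, and any prefix $Q$ of width at least
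\[
s+\log s+c_M,
\]
it outputs a matrix $\psi$ such that $Q\,\psi$ encodes $L(M,N,s)$. The $i$-th designated entry is computable in polynomial time from these inputs and $i$.
\end{theorem}

The proof has three steps. We place the computation on a hypercube, reduce the labels of the vertices to single bits, and find this hypercube inside $Q$.

\subsection{The first step: From machines to cube systems}

A {\em cube system} of dimension $d$ with $m$ tracks specifies a set $P_\alpha\subseteq\Sigma^m$ for each vertex $\alpha\in\Sigma^d$, and a set of {\em marked} edges for each track. Both are given by circuits that test membership. A solution is a function $g:\Sigma^d\to\Sigma^m$ such that $g(\alpha)\in P_\alpha$ for all $\alpha$, and each component $g_u$ has equal values at the two ends of every edge marked for track $u$. Thus a cube system is a special case of the output of a succinct projection. By designating some of the bits $g_u(\alpha)$ we can speak of the set it encodes, as in Definition~\ref{def:enc}.

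\begin{lemma}
\label{lem:cube}
For $s\ge2$ and $N\le2^s$, a cube system of dimension $s+\lceil\log s\rceil$ that encodes $L(M,N,s)$ can be built in time polynomial in $s$. Its number of tracks depends only on $M$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the set of cell contents. These are tape symbols, possibly with a head mark, and a mark on the first tape includes the state. A {\em window} of length $b$ consists of one string in $\Delta^b$ for each tape. It is {\em proper} if every string has exactly one head mark. We write $U\vdash_r U'$ if both windows are proper and $M$ can pass from $U$ to $U'$ in at most $r$ steps with all heads staying inside.

We describe $2^s$ steps by repeated halving. For each {\em level} $0\le\ell\le s$ and $\bar t\in\Sigma^{s-\ell}$ there will be windows $X^\ell_{\bar t},Y^\ell_{\bar t}$ of length $2^{\ell+1}$. They are meant to hold the relevant cells before and after the $\bar t$-th group of $2^\ell$ steps. For each tape and $\bar c\in\Sigma^\ell$, let $X^\ell(\bar t\bar c)\in\Delta^2$ consist of the cells $\num(\bar c)$ and $2^\ell+\num(\bar c)$ of $X^\ell_{\bar t}$. Define $Y^\ell(\bar t\bar c)$ likewise.

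The vertices are the pairs $(\ell,\alpha)$ with {\em layer} $0\le\ell<s$ and $\alpha\in\Sigma^s$. The layer is written in a Gray code of length $\lceil\log s\rceil$, so $(\ell-1,\alpha)$ and $(\ell,\alpha)$ form an edge. Vertices with an unused code are unconstrained. In layer $\ell$ we split $\alpha=\bar t a\bar c$, where $a\in\Sigma$ and $|\bar c|=\ell$. For each tape the label of $(\ell,\alpha)$ has the following fields, written in binary:
\begin{gather*}
X^\ell,Y^\ell,X^{\ell+1},Y^{\ell+1}\in\Delta^2,\\
W_0,W_1,W_2\in\Delta^4,\qquad J\in\{0,1,2\}.
\end{gather*}
It also has one {\em input bit}. The fields of even levels occupy one group of tracks and those of odd levels another. So marked edges can express the following.
\begin{itemize}
\item For $0<\ell<s$, the fields $X^\ell,Y^\ell$ are the same at $(\ell-1,\alpha)$ and $(\ell,\alpha)$.
\item In each layer, $W_0,W_1,W_2$ do not depend on $a$, and $J$ does not depend on $\bar c$.
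\end{itemize}
The set of labels allowed at $(\ell,\bar ta\bar c)$ is given by the conditions below. Components are numbered from $0$, and (C1)--(C3) are imposed for each tape.
\begin{enumerate}[(C1)]
\item $X^{\ell+1}=(W_0[a],W_0[2+a])$ and\\ $Y^{\ell+1}=(W_2[a],W_2[2+a])$.
\item $X^\ell=(W_a[J],W_a[J+1])$ and\\ $Y^\ell=(W_{a+1}[J],W_{a+1}[J+1])$.
\item $W_a[i]=W_{a+1}[i]$ for $i\notin\{J,J+1\}$.
\item If $\ell=0$, then $X^0\vdash_1Y^0$.
\item If $\ell=s-1$, then $Y^s$ contains no non-accepting state, and $X^s$ holds the cells $\num(\alpha)$ and $2^s+\num(\alpha)$ of an initial configuration with input length $N$. When $\num(\alpha)<N$, the input symbol in that cell is the input bit of the vertex.
\end{enumerate}
We designate the input bits of the vertices $(s-1,\alpha)$ with $\num(\alpha)<N$. All conditions can be tested in time polynomial in $s$, which gives the circuits.

Fix $\ell<s$ and $\bar t\in\Sigma^{s-\ell-1}$. As $\bar c$ varies, the fields $W_j$ form a window $U_j$ of length $4\cdot2^\ell$, in which $W_j[i]$ is cell $i2^\ell+\num(\bar c)$. Condition (C1) says that $U_0=X^{\ell+1}_{\bar t}$ and $U_2=Y^{\ell+1}_{\bar t}$. Conditions (C2) and (C3) say, for $a=0,1$:
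\begin{quote}
$(*)$ On each tape, $X^\ell_{\bar ta}$ occupies the quarters $J$ and $J+1$ of $U_a$. Replacing it by $Y^\ell_{\bar ta}$ gives $U_{a+1}$.
\end{quote}

Consider a solution. We show by induction on $\ell$ that $X^\ell_{\bar t}\vdash_{2^\ell}Y^\ell_{\bar t}$ whenever $X^\ell_{\bar t}$ has at most one head mark per tape. For $\ell=0$ this is (C4). Suppose $U_0=X^{\ell+1}_{\bar t}$ has at most one mark per tape. By $(*)$ so has $X^\ell_{\bar t0}$, and hence $X^\ell_{\bar t0}\vdash_{2^\ell}Y^\ell_{\bar t0}$. Therefore $U_0$ is proper and $U_0\vdash_{2^\ell}U_1$. The same argument gives $U_1\vdash_{2^\ell}U_2$, which completes the induction. At level $s$, (C5) shows that $M$ accepts the designated word within $2^s$ steps.

Conversely, an accepting run of at most $2^s$ steps stays in the first $2^{s+1}$ cells, and so defines the windows of level $s$. Suppose we have $U_0=X^{\ell+1}_{\bar t}\vdash_{2^{\ell+1}}Y^{\ell+1}_{\bar t}=U_2$. Choose $U_1$ with $U_0\vdash_{2^\ell}U_1\vdash_{2^\ell}U_2$. In each of these two runs a head visits at most $2^\ell+1$ consecutive cells, and these lie in two consecutive quarters. Choosing such quarters defines $J$, and windows $X^\ell_{\bar ta}\vdash_{2^\ell}Y^\ell_{\bar ta}$ that satisfy $(*)$. Continuing down to level $0$ gives a solution.
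\end{proof}

\subsection{The second step: One bit per vertex}

A {\em flat system} of dimension $d$ has two distinguished directions $p\neq q$ and specifies the following by circuits:
\begin{itemize}
\item a set of marked edges of $\Sigma^d$;
\item a set of {\em test vertices}, no two of which are joined by a marked edge;
\item a relation $R_\gamma\subseteq\Sigma^3$ for each test vertex $\gamma$.
\end{itemize}
A solution is a function $F:\Sigma^d\to\Sigma$ that has equal values at the ends of each marked edge and satisfies $(F(\gamma),F(\gamma^p),F(\gamma^q))\in R_\gamma$ at each test vertex.

\begin{lemma}
\label{lem:flat}
For every $m$ there is a constant $c$ such that a cube system of dimension $d$ with $m$ tracks can be turned into a flat system of any dimension $d'\ge d+c$ that encodes the same set. The time is polynomial in $d'$ and the size of the system.
\end{lemma}
\begin{proof}
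For each string $\sigma$ of length at most $m$ add a track $H_\sigma$ without marked edges. It indicates that $g(\alpha)$ starts with $\sigma$. Replace the condition $g(\alpha)\in P_\alpha$ by the following conditions at $\alpha$:
\begin{itemize}
\item $H_\sigma=1$ for the empty string $\sigma$;
\item $H_{\sigma a}\leftrightarrow\big(H_\sigma\wedge g_{|\sigma|+1}=a\big)$ for $|\sigma|<m$ and $a\in\Sigma$;
\item $H_\sigma\to\sigma\in P_\alpha$ for $|\sigma|=m$.
\end{itemize}
Each involves at most three tracks, and these do not depend on $\alpha$. After adding idle tracks and trivial conditions, we index the tracks by $u\in\Sigma^\mu$ and the conditions by $v\in\Sigma^\mu$, where $\mu$ depends only on $m$. Condition $v$ says that the values of some tracks $\tau(v,00),\tau(v,10),\tau(v,01)$, not necessarily distinct, lie in a relation $R_{v,\alpha}$. Choose $\tau(v,11)$ arbitrarily.

Let $c=2\mu+3$. By appending ignored bits to $\alpha$ we may assume $d'=d+c$. The new vertices are the tuples $(\pi,b,u,v,\alpha)$ with $\pi\in\Sigma^2$ and $b\in\Sigma$. The two positions of $\pi$ are $p$ and $q$. We mark the following edges.
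\begin{enumerate}[(a)]
\item Where $b=1$: all edges that change $\pi$ or $v$, and the edges changing $\alpha$ that are marked for track $u$.
\item Where $b=0$: all edges that change $u$.
\item Where $u=\tau(v,\pi)$: the edge that changes $b$.
\end{enumerate}
A function $F$ respects these edges iff it has the form
\[
F(\pi,1,u,v,\alpha)=g_u(\alpha),\quad F(\pi,0,u,v,\alpha)=g_{\tau(v,\pi)}(\alpha)
\]
for some $g$ that respects the marked edges of the cube system.

The test vertices are $(00,0,0^\mu,v,\alpha)$, with relation $R_{v,\alpha}$. Such a test expresses exactly condition $v$ at $\alpha$. A marked edge at a test vertex changes $u$ or $b$, so its other end is not a test vertex. A designated bit $g_u(\alpha)$ becomes the bit $F(00,1,u,0^\mu,\alpha)$.
\end{proof}

\subsection{The third step: From flat systems to a given prefix}

We can {\em restrict} a prefix to a set $Z$ of universal variables and a subset of the existential variables, replacing each $z_i$ by $z_i\cap Z$. A matrix $\psi$ for the restricted prefix gives a matrix for the original one, namely ``if all universal variables outside $Z$ are $0$, then $\psi$''. When the designated entries are extended by zeros, it encodes the same set.

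\begin{lemma}
\label{lem:normal}
A prefix of width $\omega\ge2$ can be restricted and renumbered in polynomial time so that its dependency sets $z_1,\ldots,z_r$, where $r\ge3$, satisfy the following.
\begin{enumerate}[(N1)]
\item $\omega=|z_1|\le|z_i|$ for all $i$.
\item $z_1\cap\cdots\cap z_r=\emptyset$.
\item There are distinct variables $p\in z_1\setminus z_2$ and $q\in z_1\setminus z_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Find a tangled $S$ with $\val(S)=\omega$ by Proposition~\ref{prop:width}. Restrict to $S$ and to $V\setminus\core(S)$, which keeps $S$ tangled, and let $z_1$ be a smallest set. Then (N1) and (N2) hold, so the sets $z_1\setminus z_i$ cover $z_1$.

Suppose these sets are non-empty for two indices $i$. We can choose distinct representatives of the two sets unless they are the same singleton. In that case another element of $z_1$ lies in a third set. Either way (N3) holds after renumbering.

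Otherwise only one of them is non-empty, say $z_1\setminus z_2$. Then $z_1\cap z_2=\emptyset$ and $z_1\subseteq z_l$ for all $l\ge3$. As $1,2$ is not a bottom pair, some set, say $z_3$, misses a variable $q\in z_2$. Choose $B\subseteq z_2$ with $q\in B$ and $|B|=\omega$, and restrict to $z_1\cup B$ and $y_1,y_2,y_3$. The three sets are now $z_1$, $B$, and a superset of $z_1$ that misses $q$. Exchange the indices $1$ and $2$. Then (N1)--(N3) hold with any $p\in B\setminus\{q\}$.
\end{proof}

The solution $F$ will be the Skolem function of $y_1$. No assignment reads two entries of $y_1$, so their values must be compared through other variables. The next lemma gives each vertex $\gamma$ a private entry $(i,\rho_i(\gamma))$ of every other variable.

\begin{lemma}
\label{lem:relay}
Assume (N1). There are injective maps $\rho_i:\Sigma^{z_1}\to\Sigma^{z_i}$ for $2\le i\le r$, computable and invertible in polynomial time, such that $\rho_i(\gamma)$ is consistent with $\gamma$, and $\rho_2(\gamma)$ is consistent with $\rho_3(\gamma)$.
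\end{lemma}
\begin{proof}
On $z_1\cap z_i$, let $\rho_i(\gamma)$ agree with $\gamma$. By (N1) we have $|z_i\setminus z_1|\ge|z_1\setminus z_i|$. For $i\ge4$, copy the bits of $\gamma$ on $z_1\setminus z_i$ into $z_i\setminus z_1$ and fill up with zeros.

The variables $y_2$ and $y_3$ may have to share this room. Let $\gamma_0$ be the string of bits of $\gamma$ that neither of them sees. Let $\gamma_2$ consist of the bits seen by $y_3$ but not $y_2$, and $\gamma_3$ of those seen by $y_2$ but not $y_3$. Form the sequence
\[
\gamma_0\ (\gamma_2\oplus\gamma_3)\ 000\cdots,
\]
where the shorter of $\gamma_2,\gamma_3$ is padded on the right with zeros. For $i=2,3$, list the variables of $z_i\setminus z_1$, starting with those of $(z_2\cap z_3)\setminus z_1$ in a common order. Assign to this list the initial bits of the sequence. Then $\rho_2(\gamma)$ and $\rho_3(\gamma)$ are consistent.

The assignment $\rho_2(\gamma)$ contains $\gamma_3$ and at least $|z_1\setminus z_2|=|\gamma_0|+|\gamma_2|$ bits of the sequence. From these we recover $\gamma_0$ and $\gamma_2$, and hence $\gamma$. The case of $\rho_3$ is symmetric.
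\end{proof}

\noindent{\em The proof of Theorem~\ref{thm:main}:}
Let $c$ be the constant of Lemma~\ref{lem:flat} for the number of tracks in Lemma~\ref{lem:cube}, and let $c_M=c+1$. Algorithm~1 builds the matrix.

\begin{center}
\begin{tabular}{|p{0.45\textwidth}|}
\hline
\multicolumn{1}{|c|}{\bf Algorithm~1: Encoding $L(M,N,s)$ under $Q$}\\
\hline\hline
{\bf Input:} $s$, $N$ and a prefix $Q$ of width $\omega\ge s+\log s+c_M$.\\
{\footnotesize 1:} Restrict $Q$ as in Lemma~\ref{lem:normal}.\\
{\footnotesize 2:} Use Lemmas~\ref{lem:cube} and~\ref{lem:flat} to build a flat system of dimension $\omega$ that encodes $L(M,N,s)$.\\
{\footnotesize 3:} Identify its directions with the variables of $z_1$, so that $p$ and $q$ are those of (N3).\\
{\footnotesize 4:} Output a matrix that expresses (R1)--(R4) below.\\
\hline
\end{tabular}
\end{center}

For each vertex $\gamma$ that is not a test vertex, and each $2\le i\le r$, we require:
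\begin{enumerate}
\item[(R1)] $f_i(\rho_i(\gamma))=f_1(\gamma)$;
\item[(R2)] $f_i(\rho_i(\gamma))=f_1(\gamma^j)$, for each $j\in z_1\setminus z_i$ such that $\{\gamma,\gamma^j\}$ is marked.
\end{enumerate}
For each test vertex $\gamma$ we require:
\begin{enumerate}
\item[(R3)] $f_2(\rho_2(\gamma))=f_1(\gamma^p)$ and, as a separate requirement, $f_3(\rho_3(\gamma))=f_1(\gamma^q)$;
\item[(R4)] $\big(f_1(\gamma),f_2(\rho_2(\gamma)),f_3(\rho_3(\gamma))\big)\in R_\gamma$.
\end{enumerate}

We first check that a small matrix expresses this. Each requirement involves entries of different existential variables. Their arguments are pairwise consistent, by Lemma~\ref{lem:relay} and because $j\notin z_i$, $p\notin z_2$ and $q\notin z_3$. Hence some assignment $\xi$ reads all the entries of the requirement.

On input $\xi$ and $y_1,\ldots,y_r$, the matrix does the following for each $i\ge2$. It computes $\gamma=\rho_i^{-1}(\xi|_{z_i})$, if this exists, and lists the at most $\omega+1$ requirements that involve $(i,\rho_i(\gamma))$. It checks those whose entries are all read by $\xi$, using the values $y_1,\ldots,y_r$. This takes polynomial time, so a circuit for it can be built in polynomial time. The solutions of the resulting DQBF are exactly the tuples that satisfy (R1)--(R4).

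Let $f$ be such a tuple. Every marked edge can be written as $\{\gamma,\gamma^j\}$, where $\gamma$ is not a test vertex. By (N2) some $z_i$ misses $j$, so (R1) and (R2) give $f_1(\gamma)=f_1(\gamma^j)$. By (R3) and (R4), $f_1$ passes every test. Thus $f_1$ solves the flat system.

Conversely, let $F$ solve the flat system and put $f_1=F$. If $\gamma$ is not a test vertex, put $f_i(\rho_i(\gamma))=F(\gamma)$. If it is, define $f_2(\rho_2(\gamma))$ and $f_3(\rho_3(\gamma))$ by (R3). Since each $\rho_i$ is injective, no entry receives two values. With the other entries chosen arbitrarily, (R1)--(R4) hold.

So the functions $f_1$ that occur in solutions are exactly the solutions of the flat system. It remains to designate the entry $(1,\gamma)$ for each designated bit $F(\gamma)$. \hfill$\square$

\section{The matching lower bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
There are a deterministic quasi-linear time machine $M_0$ and a constant $c_0$ with the following property. For every sufficiently large $s$ there is $N\le2^s$ such that every DQBF with $k$ existential variables that encodes $L(M_0,N,s)$ has width at least
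\[
s-2\log s-\log k-c_0 .
\]
\end{theorem}

\paragraph*{A tree of subproblems}
Let $\Psi$ have width $\omega$ and elimination sequence $S_0,\ldots,S_h$, so $h\le k$. A {\em node} of depth $t$ is a pair $\nu=(t,\gamma)$, where $\gamma$ is an assignment to $\core(S_t)$. Its children are the nodes $(t+1,\gamma')$ in which $\gamma'$ extends $\gamma$. The nodes form a forest whose leaves correspond to the assignments $\xi\in\Sigma^V$.

An entry $(i,\beta)$ is {\em below} $\nu$ if $i\in S_t$ and $\beta$ extends $\gamma$. It is an {\em own entry} of $\nu$ if, in addition, $i\notin S_{t+1}$. The entries below $\nu$ are partitioned into its own entries and the sets of entries below its children. The definitions give three facts.
\begin{enumerate}[(T1)]
\item A leaf reads only own entries of its ancestors.
\item At a single step, $\nu$ has at most $2^\omega$ own entries.
\item At a pair step, all leaves under a given child of $\nu$ read the same two own entries of $\nu$. We say that the child is {\em attached} to these entries.
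\end{enumerate}
For (T3), note that the removed pair satisfies $z_i\cup z_j\subseteq\core(S_{t+1})$.

\begin{lemma}
\label{lem:code}
Suppose $\Psi$ encodes a non-empty set $A\subseteq\Sigma^N$ in which any two distinct words differ in at least $D>0$ positions. Then
\[
\log|A|\ \le\ k\,2^{\omega+1}N/D .
\]
\end{lemma}
\begin{proof}
Call $f(e_0)\cdots f(e_{N-1})$ the {\em word} of the solution $f$. Let $\wt(\nu)$ be the number of designated entries below $\nu$. For a solution $f$, let $\mathcal S(\nu,f)$ be the set of solutions that agree with $f$ on all entries not below $\nu$, and let $A(\nu,f)$ be the set of their words. We show by downward induction on the depth $t$ of $\nu$ that
\begin{equation}
\label{eq:ind}
\log|A(\nu,f)|\ \le\ (h-t)\,2^{\omega+1}\,\wt(\nu)/D .
\end{equation}
By (T1), different trees of the forest are constrained independently. So summing (\ref{eq:ind}) over the roots proves the lemma.

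If $\wt(\nu)<D$, then $A(\nu,f)$ has one element and (\ref{eq:ind}) holds. This covers the leaves. Now let $\wt(\nu)\ge D$ and write $\mathcal S=\mathcal S(\nu,f)$. The {\em own part} of a solution is its restriction to the own entries of $\nu$. By (T1), solutions can be glued as follows.
\begin{quote}
(G) Let $a$ assign values to the own entries of $\nu$. For each child $\nu'$ let $f_{\nu'}\in\mathcal S$ agree with $a$ on those own entries of $\nu$ that are read by leaves under $\nu'$. Taking $a$ on the own entries, $f_{\nu'}$ below each $\nu'$, and $f$ elsewhere gives a member of $\mathcal S$.
\end{quote}

Let $f',f''\in\mathcal S$ have the same own part. By (G), for each child $\nu'$, the values of $f''$ below $\nu'$ also occur in a member of $\mathcal S(\nu',f')$. Hence the members of $\mathcal S$ with this own part have at most $\prod_{\nu'}|A(\nu',f')|$ words. By induction, the logarithm of this product is at most $(h-t-1)2^{\omega+1}\wt(\nu)/D$.

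It therefore suffices to find a set $B$ of own parts with $\log|B|\le2^{\omega+1}\wt(\nu)/D$, such that every word in $A(\nu,f)$ is the word of a member of $\mathcal S$ with own part in $B$. At a single step we take all own parts, by (T2).

Consider a pair step, and let $P$ be the set of own parts of the members of $\mathcal S$. By (T3) and (G), $P$ is defined by one binary constraint for each child. Hence $P$ is closed under bitwise majority. Divide the own entries that are not constant on $P$ into {\em classes}: two are in the same class if their values are always equal or always opposite on $P$. For $a,a'\in P$, the set $\delta(a,a')$ on which they differ is a union of classes.

We claim that if $a\ne a'$, then some class inside $\delta(a,a')$ can be flipped in $a$ without leaving $P$. Choose $a''\in P\setminus\{a\}$ with $\delta(a,a'')\subseteq\delta(a,a')$ minimal. Suppose $\delta(a,a'')$ contains two entries from different classes. Then some $b\in P$ differs from $a$ on exactly one of the two. The majority of $a,a'',b$ differs from $a$ exactly on $\delta(a,a'')\cap\delta(a,b)$. This set is non-empty and smaller than $\delta(a,a'')$, a contradiction. The claim follows.

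The {\em load} of a class is the number of designated entries that lie in the class, or below a child attached to one of its members. Each child is attached to two entries, so the loads sum to at most $2\wt(\nu)$. Call a class {\em heavy} if its load is at least $D$. There are at most $2\wt(\nu)/D$ heavy classes, and each has two possible assignments. For each assignment to the heavy classes that occurs in $P$, put one member of $P$ that extends it into $B$. Then $\log|B|\le2\wt(\nu)/D$.

Let $g\in\mathcal S$ have own part $a$, and let $a'\in B$ agree with $a$ on the heavy classes. If $a\ne a'$, flip a class $K\subseteq\delta(a,a')$ as in the claim, and let $g'\in\mathcal S$ have the resulting own part. Apply (G) to this own part, using $g'$ for the children attached to a member of $K$ and $g$ for the others. Since $K$ is not heavy, the new solution differs from $g$ on fewer than $D$ designated entries. So it has the same word as $g$. Repeating this step, we reach a member of $\mathcal S$ with own part $a'$ and the word of $g$. Thus $B$ is as required.
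\end{proof}

\noindent{\em The proof of Theorem~\ref{thm:lower}:}
We use the following result of Gallager~\cite{Gallager}. There is $\eta>0$ such that, for every sufficiently large multiple $r$ of $6$, there is a system $E_r$ of $r/2$ homogeneous linear equations modulo $2$ in $r$ unknowns, with six unknowns per equation, whose distinct solutions differ in at least $\eta r$ positions. It has at least $2^{r/2}$ solutions.

The input of $M_0$ is a system of equations, given as a list of pairs (equation number, unknown number), followed by a bit string. The machine accepts if the string solves the system. It sorts the list by unknown, attaches the values in one pass, sorts the list by equation and checks the parities. With merge sort this takes quasi-linear time. For $E_r$ followed by $r$ bits, both the input length $N$ and the run time are at most $\kappa r\log^2r$, for a constant $\kappa\ge1$. Let $r$ be the largest multiple of $6$ with $r\le2^s/(\kappa s^2)$. Then both are at most $2^s$.

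Take an encoding of $L(M_0,N,s)$ of width $\omega$. Fix its first $N-r$ designated entries to the description of $E_r$, and keep only the last $r$ designated. The result has the same prefix and encodes the solution set of $E_r$. Lemma~\ref{lem:code} gives $r/2\le k2^{\omega+1}/\eta$. Hence $2^\omega=\Omega(2^s/(ks^2))$. \hfill$\square$

\medskip
The same forest limits what arbitrary reductions can achieve.

\begin{proposition}
\label{prop:space}
The satisfiability of a DQBF $\Psi$ of width $\omega$ with $k$ existential variables can be decided in deterministic space $O(k2^\omega)+|\Psi|^{O(1)}$.
\end{proposition}
\begin{proof}
We decide recursively whether the entries below a node $\nu$ can be set so that $\psi$ holds at all leaves under $\nu$, given the values of the other entries that these leaves read. At a leaf we evaluate $\psi$. At a single step we try all assignments to the at most $2^\omega$ own entries. By (T1), the children can then be checked one at a time.

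At a pair step, (T3) makes the question one of 2-satisfiability over at most $2^{n+1}$ own entries. Two values of two entries are forbidden iff the recursive call fails with these values for some child attached to the entries. Now 2-satisfiability reduces to reachability in the implication graph~\cite{APT}, so Savitch's algorithm~\cite{Savitch} decides it in space $O(n^2)$, recomputing edges when needed. The recursion has depth at most $k$, and $\Psi$ is satisfiable iff the call succeeds at every root.
\end{proof}

\section{Some concrete prefixes}
\label{sec:concrete}

In this section $T=T(N)$ is a time bound with $N\le T\le2^{N^{O(1)}}$ that can be computed in binary in time polynomial in $N$. Reductions are polynomial-time many-one reductions to DQBF satisfiability. We obtain them from Theorem~\ref{thm:main} by fixing the designated entries to the input.

\paragraph*{Two disjoint dependency sets}
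The prefix of~\cite{CHLT} has two disjoint blocks of $d$ universal variables, and several existential variables depending on each block. Two variables of one kind and one of the other form a tangled set, so the width is $d$. Theorem~\ref{thm:main} thus recovers the hardness result of~\cite{CHLT}, already with three existential variables as in~\cite{FT}. However, this width is only half the number of universal variables.

\paragraph*{The best prefix with $k$ existential variables}
Every prefix satisfies
\begin{equation}
\label{eq:max}
\omega\ \le\ (1-1/k)\,n .
\end{equation}
Indeed, each of the $n'\le n$ variables outside $\core(S)$ is missing from some $z_i$ with $i\in S$. So one of these sets misses at least $n'/k$ of them, and $\val(S)\le(1-1/k)n'$.

For $k\ge3$ the bound is attained by the {\em balanced prefix}. It has $k$ non-empty blocks of universal variables of equal size, and $y_i$ depends on all blocks but the $i$-th. Here $z_i\cup z_j=V$ for $i\ne j$, so $\{1,\ldots,k\}$ is tangled, and its core is empty.

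\begin{corollary}
\label{cor:k}
Fix $k\ge3$ and $0<\epsilon<1/2$, and consider DQBF with $k$ existential variables.
\begin{enumerate}[(a)]
\item Every language in $\ntime(T)$ has a reduction with $\frac{k}{k-1}(\log T+\log\log T)+O(1)$ universal variables.
\item For the sets $L(M_0,N,s)$ of Theorem~\ref{thm:lower}, the least number of universal variables in an encoding is $\frac{k}{k-1}s\pm O(\log s)$.
\item A language that has any reduction with at most $(\frac{k}{k-1}-\epsilon)\log T$ universal variables is decidable in deterministic space $O(T^{1-2\epsilon/3})+N^{O(1)}$.
\item No non-deterministic machine decides satisfiability in time $2^{(1-1/k-\epsilon)n}\,|\Psi|^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) and the upper bound in (b) are Theorem~\ref{thm:main} for the smallest balanced prefix of sufficient width. The lower bound in (b) follows from Theorem~\ref{thm:lower} and (\ref{eq:max}). In (c) the width is at most $(1-2\epsilon/3)\log T$ by (\ref{eq:max}), and Proposition~\ref{prop:space} applies. A machine as in (d), combined with (a), would accept every language in $\ntime(2^N)$ in time $2^{(1-\epsilon)N}N^{O(1)}$. This contradicts the hierarchy theorem~\cite{SFM}, by which $\ntime(t_2)\not\subseteq\ntime(t_1)$ whenever $t_2$ is time constructible and $t_1(N+1)=o(t_2(N))$.
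\end{proof}

\paragraph*{One hidden variable each}
When $k$ may grow, we can take blocks of size one, and the width is $n-1$. This refines the characterization of $\nexp$ in~\cite{CHLT} to individual time bounds.

\begin{corollary}
\label{cor:iff}
A language is in $\ntime(T\cdot N^{O(1)})$ iff it has a reduction with $\log T+O(\log N)$ universal variables.
\end{corollary}
\begin{proof}
(only if) Apply Theorem~\ref{thm:main} to this prefix with $s=\log T+O(\log N)$. Note that $\log s=O(\log N)$.

(if) Guess a table with one row $(\xi,y_1,\ldots,y_k)$ for each $\xi\in\Sigma^V$, and evaluate the matrix on each row. For each $i$, sort the rows by $\xi|_{z_i}$ to check that $y_i$ depends only on $z_i$. This takes time $2^nN^{O(1)}$.
\end{proof}

\paragraph*{Classes of prefixes}
Call a class $\mathcal Q$ of prefixes {\em $\nexp$-hard} if every language in $\nexp$ has a reduction whose outputs have their prefixes in $\mathcal Q$. Let $W(r)$ be the largest width of a member of $\mathcal Q$ with at most $r$ variables.

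\begin{corollary}
\label{cor:class}
Suppose that, for all large $r$, a member of $\mathcal Q$ of width $W(r)$ can be computed in time polynomial in $r$.
\begin{enumerate}[(a)]
\item If $W(r)\ge r^\epsilon$ for some $\epsilon>0$ and all large $r$, then $\mathcal Q$ is $\nexp$-hard.
\item Otherwise $\mathcal Q$ is not $\nexp$-hard, unless every language in $\nexp$ is decided by a deterministic machine that, for infinitely many $N$, uses space at most $2^N$ on all inputs of length $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) For a language in $\nexp$, the width needed in Theorem~\ref{thm:main} is polynomial in $N$. It is reached by $W(r)$ for some $r$ polynomial in $N$.

(b) Take a reduction into $\mathcal Q$ whose outputs have at most $N^a$ variables for $N\ge2$. There are infinitely many $r$ with $W(r)<r^{1/(2a)}$. For each of them, all inputs of length $N=\lfloor r^{1/a}\rfloor$ are mapped to formulas of width less than $\sqrt{N+1}$. By Proposition~\ref{prop:space} these are decided in space $2^{\sqrt{N+1}}N^{O(1)}$, which is at most $2^N$ for large $N$.
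\end{proof}

\end{document}
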